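# A Short Proof of the Mutual Information Bounds for Transductive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang and Liu bounded the mean and the second moment of the transductive generalization error by the mutual information between the data permutation and the hypothesis. We prove both bounds at once by splitting the error into two sums. Pinsker's inequality and the chain rule control the first, and the second has centered, uncorrelated terms. The proof uses no exponential moment and no change of measure, and it lowers the additive constant from $\log 3$ to $1/2$. Their high probability bound follows by conditioning. In a separate argument, we determine the best constant in the bound on the mean when the number of instances is even.

## 1 Introduction

A supervised learner that retains little information about its independent training examples cannot overfit them by much [13, 19]. In transductive learning [17], a fixed set of instances is instead split at random into a training part and a test part, so each part determines the other. The main theorem of Tang and Liu [16, Theorem 1] shows that mutual information still controls the mean and the second moment of the generalization error.

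The proofs of that theorem known to us have three stages. First, the hypothesis is frozen, and a martingale argument bounds the moment generating function of the error. Second, this is converted into an exponential moment bound for the squared error. Third, the Donsker–Varadhan formula is applied to each of the two bounds to restore the dependence of the hypothesis on the split.

In this paper the hypothesis is never frozen. An observer who knows it watches the training instances arrive and predicts each loss. The mutual information limits how far these predictions can move from those of an uninformed observer, and the prediction errors are uncorrelated. These two facts give the theorem. The contributions are as follows.

- We give a short, self-contained proof of both inequalities of [16, Theorem 1], for all training and test sizes and with no loss in the constants. The whole proof is Appendices A and B.
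- We derive the absolute error and high probability bounds of [16] from the same proof, without the monitor technique.
- As a supplement that the short proof does not use, we improve the multiplicative constant. This also answers a question of Lee and Kim [8].

## 2 Related Work

**Information-theoretic Generalization Theory.** The route from sub-Gaussian estimates to mutual information bounds is due to Russo and Zou [13] and Xu and Raginsky [19]. A second moment version appears in [6], and Tang and Liu [16] carried the method to transduction. For independent data, Pinsker's inequality has been applied to one example at a time to bound the mean [12]. Information about single examples cannot bound the second moment [7], so it matters that we condition each draw on the earlier ones.

**Sampling without Replacement.** Our starting identity, Eq. (8), is the algebra behind Serfling's martingale [15]; see also [1, Section 2]. The constant used in [16] already occurs in the work of El-Yaniv and Pechyony [3]. A recent compact form of the martingale argument is [8, Lemma 4]. Our supplementary result uses a different device, the swap of a sampled and an unsampled point, which is familiar from Stein's method [2, 5].

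**Entropy Methods for Concentration.** Combining Pinsker's inequality, the chain rule and Cauchy–Schwarz is Marton's idea [10], as is obtaining tail bounds by conditioning on an event. Samson [14] proves transport inequalities of this kind for permutations. Splitting a process into a martingale and a drift paid for by entropy is classical for Gaussian measures [4, 9]. What we add is the observation that this split, applied to Serfling's identity given the hypothesis, proves both transductive bounds with the required constants.

## 3 Preliminaries

### 3.1 Notations

Logarithms are natural. We write $H$ for Shannon entropy, $\mathrm{D_{KL}}$ for Kullback–Leibler divergence, $[n]\triangleq\{1,\dots,n\}$ and $Z_{<i}\triangleq(Z_1,\dots,Z_{i-1})$. If $Z$ takes finitely many values and $W$ is any random element, their mutual information is $I(Z;W)=H(Z)-H(Z|W)$.

### 3.2 Transductive Learning

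Fix integers $m,u\ge1$ and a set $D$ of $n=m+u$ instances. Let $Z=(Z_1,\dots,Z_n)$ be a uniformly random ordering of $D$. The hypothesis $W\in\mathcal W$ is drawn from an arbitrary kernel $P_{W|Z}$. Throughout, the loss $\ell:\mathcal W\times D\to[0,B]$ is measurable and $B>0$. The training, test and generalization errors are

$$
R_m\triangleq\frac1m\sum_{i=1}^m\ell(W,Z_i),\qquad R_u\triangleq\frac1u\sum_{i=m+1}^n\ell(W,Z_i),\qquad \mathcal E=\mathcal E(W,Z)\triangleq R_u-R_m .
$$

We use the constant of [16], with $B^2$ included, and one abbreviation:

$$
C_{m,u}\triangleq\frac{2B^2n\max(m,u)}{(n-1/2)(2\max(m,u)-1)},\qquad \sigma^2\triangleq\frac{C_{m,u}}4\left(\frac1m+\frac1u\right).
$$

## 4 Generalization Bounds for Transductive Learning

### 4.1 Establishing Both Moment Bounds by the Chain Rule

**Theorem 1.** *In the setting of Section 3.2,*

$$
|\mathbb E[\mathcal E]|\le\sigma\sqrt{2I(Z;W)}=\sqrt{\frac{C_{m,u}}2\left(\frac1m+\frac1u\right)I(Z;W)},\tag{1}
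$$

$$
\mathbb E[\mathcal E^2]\le\sigma^2\left(\sqrt{2I(Z;W)}+1\right)^2\le C_{m,u}\left(\frac1m+\frac1u\right)\left(I(Z;W)+\frac12\right).\tag{2}
$$

Since $1/2<\log3$, this contains [16, Theorem 1]. The proof writes $\mathcal E=\Delta+N$ with

$$
\mathbb E[\Delta^2]\le2\sigma^2I(Z;W),\qquad \mathbb E[N]=0,\qquad \mathbb E[N^2]\le\sigma^2,\tag{3}
$$

and both bounds are read off from Eq. (3).

The original proof can already be shortened with known tools. Serfling's identity can replace its counting argument, and a Gaussian integral [18, Theorem 2.6] can replace its passage through tails, moments and a power series. The result is the shortest proof we know how to assemble from earlier work, so we compare with that version. Both it and our proof start from Eqs. (8) and (9).

| Stage | Shortened earlier proof | This proof |
|---|---|---|
| One draw | Hoeffding's lemma | Pinsker's inequality |
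| All draws | Iterated conditional exponential moments | Chain rule and Cauchy–Schwarz |
| Mean | Donsker–Varadhan, then optimization of a parameter | $\mathbb E[N]=0$ |
| Second moment | Exponential moment of $\mathcal E^2$, then Donsker–Varadhan again | Variance of a sum of uncorrelated terms |

The first two rows are dual to each other and of similar difficulty. The saving lies in the last two. Our estimate is already in terms of information and already controls a square, so it needs no conversion.

### 4.2 Establishing High Probability Bounds by Conditioning

The proof of Theorem 1 still works after conditioning on an event. This replaces the independent runs and the monitor used in [16].

**Theorem 2.** *In the setting of Section 3.2,*

$$
\mathbb E|\mathcal E|\le\sigma\sqrt{2\,(I(Z;W)+\log2)}.\tag{4}
$$

*Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

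$$
|\mathcal E|\le\sigma\sqrt{2\left(\frac{I(Z;W)}\delta+\log\frac{2e}\delta\right)}.\tag{5}
$$

Eq. (4) is the absolute error bound of [16, Theorem 2]. The high probability bound in the journal version of that theorem is $2\sigma\sqrt{2(I(Z;W)/\delta+\log(2/\delta))}$. Eq. (5) implies it, because $\log(2e/\delta)\le4\log(2/\delta)$.

### 4.3 The Optimal Constant

This subsection asks how much room is left in $C_{m,u}$. It is independent of the preceding proofs, and it does use exponential moments. The improvement comes from removing a training point and a test point together.

**Proposition 1.** *Let $a_1,\dots,a_n\in[0,1]$ have mean $\mu$, and let $S$ be a uniformly random $m$-subset of $[n]$, where $n=m+u$ and $m,u\ge1$. Then $Y\triangleq\sum_{i\in S}(a_i-\mu)$ satisfies*

$$
\mathbb E[e^{tY}]\le\exp\left\{\frac{mu\,t^2}{8(n-1)}\right\}\qquad\text{for all }t\in\mathbb R.
$$

**Theorem 3.** *Let $C_*\triangleq B^2n/(n-1)$. Then $C_*<C_{m,u}$, and*

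$$
|\mathbb E[\mathcal E]|\le\sqrt{\frac{C_*}2\left(\frac1m+\frac1u\right)I(Z;W)},\qquad
\mathbb E[\mathcal E^2]\le C_*\left(\frac1m+\frac1u\right)\left(I(Z;W)+\frac{\log2}2\right).\tag{6}
$$

*Whenever $m+u$ is even, no smaller constant makes the first inequality valid for all losses and kernels.*

## 5 Applications

Proposition 1 also applies to weighted sums of exchangeable variables. Let $\kappa_n$ be the least constant such that

$$
\mathbb E\exp\Big\{\sum_{i=1}^nw_iX_i\Big\}\le\exp\{\kappa_n\|w\|_2^2/2\}
$$

for all exchangeable $X_1,\dots,X_n\in[-1,1]$ and all $w\in\mathbb R^n$ with $\sum_iw_i=0$. Lee and Kim [8, Remark 1] prove that

$$
\kappa_n=\max_{1\le k,m\le n-1}\ \sup_{t\ne0}\ \frac{8n\log\mathbb E[e^{tY_{k,m}}]}{m(n-m)t^2},\tag{7}
$$

where $Y_{k,m}$ is the variable $Y$ of Proposition 1 for a population of $k$ ones and $n-k$ zeros. They also prove $\kappa_n\ge n/(n-1)$ for even $n$ and $\kappa_n\ge(n+1)/n$ for odd $n$ [8, Proposition 1]. Their upper bound is $1+3/(2n)+O(n^{-2})$, and they leave the true coefficient of $1/n$ open. Inserting our Proposition 1 into Eq. (7) gives $\kappa_n\le n/(n-1)$, and hence the answer.

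**Corollary 1.** *We have $\kappa_n=1+1/n+O(n^{-2})$, and $\kappa_n=n/(n-1)$ for even $n$.*

## 6 Conclusion

Both mutual information bounds for transductive learning follow from one decomposition under the joint law of the split and the hypothesis. The information term pays for the predictable part of the error, and the additive constant pays for the variance of the rest. We have not determined the best constant in Theorem 3 for odd $n$.

## A Lemma

We need Pinsker's inequality in the following form, and include a standard proof.

**Lemma 1.** *Let $Q$ be a distribution on a finite set, $U$ the uniform distribution on that set, and $f$ a function from the set to $[0,B]$. Then $(\mathbb E_Qf-\mathbb E_Uf)^2\le\frac{B^2}2\mathrm{D_{KL}}(Q\|U)$.*

*Proof.* Put $Q_t=U+t(Q-U)$ and $h(t)=\mathrm{D_{KL}}(Q_t\|U)$. The function $h$ is continuous on $[0,1]$, with $h(0)=h'(0)=0$. For $t<1$, Cauchy–Schwarz gives $h''(t)=\sum_x(Q(x)-U(x))^2/Q_t(x)\ge\|Q-U\|_1^2$. Hence $h(1)\ge\frac12\|Q-U\|_1^2$. Finally, $|f-B/2|\le B/2$ gives $|\mathbb E_Qf-\mathbb E_Uf|\le\frac B2\|Q-U\|_1$. ∎

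## B Proof of Theorem 1

Reversing $Z$ and exchanging $m$ with $u$ changes the sign of $\mathcal E$ and preserves $\sigma$, $H(Z)$ and $H(Z|W)$. So assume $m\le u$.

**Step 1: telescoping.** Let $L_i\triangleq\ell(W,Z_i)$, and let $A_i$ be the average of $L_i,\dots,L_n$. From $(n-i+1)A_i=L_i+(n-i)A_{i+1}$ we get $A_{i+1}-A_i=(A_i-L_i)/(n-i)$. Also $A_{m+1}-A_1=R_u-(mR_m+uR_u)/n=\frac mn\mathcal E$. Therefore

$$
\mathcal E=\sum_{i=1}^mc_i(A_i-L_i),\qquad c_i\triangleq\frac n{m(n-i)}.\tag{8}
$$

Summing $j^{-2}\le\frac1{j-1/2}-\frac1{j+1/2}$ over $u\le j\le n-1$ gives

$$
\frac{B^2}4\sum_{i=1}^mc_i^2\le\frac{B^2n^2}{4m(u-1/2)(n-1/2)}=\sigma^2.\tag{9}
$$

With the predictions $\widehat L_i\triangleq\mathbb E[L_i\mid W,Z_{<i}]$, split Eq. (8) as $\mathcal E=\Delta+N$, where

$$
\Delta\triangleq\sum_{i=1}^mc_i(A_i-\widehat L_i),\qquad N\triangleq\sum_{i=1}^mc_i(\widehat L_i-L_i).
$$

**Step 2: the predictable part.** Given $(W,Z_{<i})$, let $Q_i$ be the conditional law of $Z_i$ on the $n-i+1$ instances not yet drawn, and let $U_i$ be uniform on those instances. The means of $\ell(W,\cdot)$ under $Q_i$ and $U_i$ are $\widehat L_i$ and $A_i$. By the chain rule for entropy,

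$$
\sum_{i=1}^n\mathbb E\,\mathrm{D_{KL}}(Q_i\|U_i)=\sum_{i=1}^n\big[\log(n-i+1)-H(Z_i|W,Z_{<i})\big]=\log n!-H(Z|W)=I(Z;W).\tag{10}
$$

Each divergence is nonnegative. So Cauchy–Schwarz, Lemma 1 and Eq. (9) give

$$
\mathbb E[\Delta^2]\le\Big(\sum_{i=1}^mc_i^2\Big)\sum_{i=1}^m\mathbb E[(A_i-\widehat L_i)^2]\le\Big(\sum_{i=1}^mc_i^2\Big)\frac{B^2}2I(Z;W)\le2\sigma^2I(Z;W).
$$

**Step 3: the prediction errors.** Given $(W,Z_{<i})$, the $i$-th term of $N$ has mean zero and all earlier terms are known. Hence the terms are centered and uncorrelated. A conditional mean minimizes squared error, so $\mathbb E[(\widehat L_i-L_i)^2]\le\mathbb E[(B/2-L_i)^2]\le B^2/4$. Thus $\mathbb E[N]=0$ and, by Eq. (9), $\mathbb E[N^2]\le\sigma^2$.

This proves Eq. (3). Consequently

$$
|\mathbb E[\mathcal E]|=|\mathbb E[\Delta]|\le\sigma\sqrt{2I(Z;W)},\qquad
\sqrt{\mathbb E[\mathcal E^2]}\le\sqrt{\mathbb E[\Delta^2]}+\sqrt{\mathbb E[N^2]}\le\sigma\big(\sqrt{2I(Z;W)}+1\big).
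$$

The last inequality in Eq. (2) is $(x+1)^2\le2x^2+2$. ∎

## C Proof of Theorem 2

Appendix B uses the uniformity of $Z$ only in the last equality of Eq. (10). Hence

$$
(\mathbb E[\mathcal E])^2\le2\sigma^2\big(\log n!-H(Z|W)\big)
$$

holds for every joint law of an ordering $Z$ and a hypothesis $W$. Let $T$ be a finite-valued function of $(W,Z)$. Apply this inequality conditionally on each value of $T$ and average. Since $H(Z|W,T)\ge H(Z|W)-H(T)$, we obtain

$$
\mathbb E\big[(\mathbb E[\mathcal E|T])^2\big]\le2\sigma^2\big(I(Z;W)+H(T)\big).\tag{11}
$$

For $T=\mathbf 1\{\mathcal E\ge0\}$ we have $\mathbb E|\mathcal E|=\mathbb E\big|\mathbb E[\mathcal E|T]\big|$ and $H(T)\le\log2$. Eq. (4) follows by Cauchy–Schwarz.

Now let $\varepsilon$ be the right side of Eq. (5), and suppose that $p\triangleq\mathbb P\{|\mathcal E|>\varepsilon\}>\delta$. Take $T=\operatorname{sign}(\mathcal E)\mathbf 1\{|\mathcal E|>\varepsilon\}$. The left side of Eq. (11) is at least $p\varepsilon^2$, and

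$$
H(T)\le p\log\frac2p-(1-p)\log(1-p)\le p\log\frac{2e}p.
$$

Thus $\varepsilon^2\le2\sigma^2\big(I(Z;W)/p+\log(2e/p)\big)<\varepsilon^2$, a contradiction. ∎

## D Proof of Proposition 1

Replacing each $a_i$ by $1-a_i$ changes the sign of $Y$, so it suffices to treat $t\ge0$. Put

$$
b_i=a_i-\mu,\qquad M(t)=\mathbb E[e^{tY}],\qquad v=\frac{mu}{n-1},\qquad \phi(s)=\log\Big(\frac1n\sum_ie^{sb_i}\Big).
$$

The derivative $\phi''(s)$ is the variance of the $b_i$ under weights proportional to $e^{sb_i}$, so $\phi''\le1/4$. Since $\phi(0)=\phi'(0)=0$, we get Hoeffding's lemma $\phi(s)\le s^2/8$. This settles the case $\min(m,u)=1$, where $v=1$ and $M(t)=e^{\phi(\pm t)}$.

We induct on $\min(m,u)$. For $m,u\ge2$, put

$$
v'=\frac{(m-1)(u-1)}{n-3},\qquad\rho=\frac{u-m}{n-2},\qquad s=\frac{\rho t}2.
$$

We have $nY=\sum_{i\in S,\,j\notin S}(b_i-b_j)$, and $\mathbb P\{i\in S,j\notin S\}=v/n$ for $i\ne j$. Therefore

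$$
M'(t)=\mathbb E[Ye^{tY}]=\frac v{n^2}\sum_{i\ne j}(b_i-b_j)\,\mathbb E[e^{tY}\mid i\in S,j\notin S].
$$

Under this conditioning, $S\setminus\{i\}$ is a uniform $(m-1)$-subset of $[n]\setminus\{i,j\}$. Let $Y_{ij}$ be the sum of the $b_k$ over this subset, minus its conditional mean. The law of $Y_{ij}$ is symmetric in $i$ and $j$, and

$$
Y=b_i-\frac{m-1}{n-2}(b_i+b_j)+Y_{ij}=\frac{b_i-b_j}2+\rho\,\frac{b_i+b_j}2+Y_{ij}.
$$

Averaging the terms $(i,j)$ and $(j,i)$ gives a sum of nonnegative terms:

$$
M'(t)=\frac v{n^2}\sum_{i\ne j}(b_i-b_j)\sinh\Big(\frac{t(b_i-b_j)}2\Big)\,e^{s(b_i+b_j)}\,\mathbb E[e^{tY_{ij}}].
$$

We bound it with three estimates.

- By induction, $\mathbb E[e^{tY_{ij}}]\le e^{v't^2/8}$.
- Since $(2k+1)!\ge6^kk!$, comparing power series gives $\sinh y\le ye^{y^2/6}$ for $y\ge0$. Hence $x\sinh(tx/2)\le\frac t2x^2e^{t^2/24}$ for $|x|\le1$.
- By the variance interpretation of $\phi''$, we have $n^{-2}\sum_{i,j}(b_i-b_j)^2e^{s(b_i+b_j)}=2\phi''(s)e^{2\phi(s)}\le\frac12e^{\rho^2t^2/16}$.

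Together they yield

$$
M'(t)\le\frac{vt}4\exp\left\{\frac{t^2}8\left(v'+\frac13+\frac{\rho^2}2\right)\right\}.
$$

Using $4mu=n^2-(u-m)^2$ and $3\le(n-1)(n-3)\le(n-2)^2$, we find

$$
v-v'=\frac12+\frac{(u-m)^2-1}{2(n-1)(n-3)}\ge\frac13+\frac{\rho^2}2.
$$

Thus $M'(t)\le\frac{vt}4e^{vt^2/8}$. Integrating from $M(0)=1$ gives $M(t)\le e^{vt^2/8}$. ∎

## E Proof of Theorem 3

Since $\max(m,u)\le n-1$,

$$
\frac{B^2}{C_{m,u}}\le\Big(1-\frac1{2n}\Big)\Big(1-\frac1{2(n-1)}\Big)=\frac{(2n-2)^2-1}{4n(n-1)}<\frac{n-1}n,
$$

so $C_*<C_{m,u}$.

Put $\tau^2=\frac{C_*}4(\frac1m+\frac1u)$. For fixed $w$, apply Proposition 1 to the numbers $\ell(w,z)/B$ with $z\in D$. Then $\mathcal E(w,Z)=-\frac{Bn}{mu}Y$, so $\mathbb E[e^{\lambda\mathcal E(w,Z)}]\le e^{\lambda^2\tau^2/2}$ for all real $\lambda$. Substituting $\lambda=G/(\sqrt2\,\tau)$ and averaging over an independent standard Gaussian $G$ gives

$$
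\mathbb E\big[e^{\mathcal E(w,Z)^2/(4\tau^2)}\big]\le\mathbb E\big[e^{G^2/4}\big]=\sqrt2.
$$

The Donsker–Varadhan inequality [11, Theorem 4.6] states that, for bounded measurable $F$,

$$
\mathbb E[F(W,Z)]\le I(Z;W)+\log\mathbb E_{P_W\otimes P_Z}[e^F].
$$

Taking $F=\lambda\mathcal E$ and optimizing over $\lambda$ gives the first bound in Eq. (6). Taking $F=\mathcal E^2/(4\tau^2)$ gives the second.

For optimality, let $n$ be even and $\mathcal W=\{\pm1\}$. Let $\ell(1,\cdot)$ equal $B$ on half of $D$ and $0$ on the other half, and set $\ell(-1,\cdot)=B-\ell(1,\cdot)$. Then $\mathcal E=Wg(Z)$, where $g(Z)\triangleq\mathcal E(1,Z)$ has mean zero. The hypergeometric variance formula gives

$$
\mathbb E[g(Z)^2]=\Big(\frac{Bn}{mu}\Big)^2\frac{mu}{4(n-1)}=\tau^2.
$$

For $0<\eta<1/B$, choose $\mathbb P\{W=w\mid Z\}=(1+\eta wg(Z))/2$. Then $W$ is uniform, $\mathbb E[\mathcal E]=\eta\tau^2$ and $I(Z;W)=\eta^2\tau^2/2+O(\eta^4)$. As $\eta\to0$, the ratio of the two sides of the first bound in Eq. (6) tends to $1$. ∎
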